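# Residual bootstrap for ARCH models: Strong mixing with two or more lags and its failure with one

Claude

*Autonomous unpublished manuscript*

The model-based bootstrap without smoothing is driven by innovations that take finitely many values. It is therefore usually analysed by weak dependence rather than by mixing. We determine when strong mixing actually fails for AR and ARCH models. The ARCH models considered have finite variance, positive coefficients on a given set of lags and a positive continuous innovation density. They are fitted by a $\sqrt n$-consistent estimator based on the squared observations. With two or more lags, the bootstrap process is geometrically strongly mixing with probability tending to one, and the constants do not depend on the sample size. With one lag, all its strong mixing coefficients take the maximal value $1/4$. The same failure occurs for every causal AR($p$) recursion with a nonzero coefficient vector and nondegenerate, finitely supported innovations. In the ARCH case, the geometric order cannot be improved and absolute regularity fails. The bootstrap law of consecutive squares is consistent in total variation exactly when their number does not exceed the largest lag.

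## 1. Introduction

Neumann and Paparoditis (2008) obtain critical values for goodness-of-fit tests of AR($p$) and ARCH($p$) models by feeding resampled residuals into the fitted recursion. Discrete innovations can destroy mixing, so they work with the weak dependence of Doukhan and Louhichi (1999). Their Lemma 4.3 gives geometric bounds for covariances between functions of the past and *Lipschitz* functions of the future of the bootstrap process. Their Corollary 4.1 gives *weak* convergence of its finite-dimensional laws. We ask how far these two results can be strengthened.

For a stationary process $(X_t)$, let

$$\alpha(k)=\sup\{|P(B\cap B')-P(B)P(B')|:\ B\in\sigma(X_t,t\le0),\ B'\in\sigma(X_t,t\ge k)\}.$$

Let $\beta(k)$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws. Always $\alpha(k)\le1/4$ and $\beta(k)\le1$. A bound on $\alpha(k)$ is what allows Lipschitz functions to be replaced by bounded measurable ones. Bootstrap quantities carry a star.

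For linear autoregressions with a nonzero coefficient vector, and for ARCH models with one lag, we show that no such bound exists: $\alpha^*(k)=1/4$ for all $k$, apart from degenerate residuals. Our main result is that a second ARCH lag reverses this conclusion. Under assumptions (A1) and (A2) below, which include Gaussian ARCH models fitted by maximum likelihood, there are constants $c,\rho\in(0,1)$ and $C$ such that, with probability tending to one,

$$c^k\le\alpha^*(k)\le C\rho^k\quad\text{and}\quad\beta^*(k)=1\qquad\text{for all }k\ge1.$$

This holds for every parameter allowed by (A1) with at least two lags, and for the actual estimated, centred and standardized residuals.

The classical examples of nonmixing autoregressions, due to Rosenblatt (1980) and Andrews (1984), have two-point innovations and a coefficient so small that the past can be read off from the present. That argument does not apply to $n$ closely spaced residuals. In the other direction, the mixing theorems for ARCH processes of Carrasco and Chen (2002) and Fryzlewicz and Subba Rao (2011) use an innovation density. Franke, Kreiss, Mammen and Neumann (2002) obtain absolute regularity of a bootstrap process after smoothing the residuals. Doukhan and Neumann (2008) explain why the usual coupling breaks down without smoothing. Since $\beta^*(k)=1$, no exact coupling can prove our upper bound.

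The proof instead uses an idea from the theory of expanders and Kazhdan's property: a nearly invariant, rapidly oscillating function produces an invariant measure on the space of directions (Margulis (1973), Burger (1991)). The closest result of this kind known to us is that of DeWitt and Dolgopyat (2025), who obtain spectral gaps for random volume-preserving diffeomorphisms of closed manifolds. Here the maps contract on average, the state space is not compact, and the stationary law is not known in advance to have a density. We obtain a density by averaging over some of the observations, in the spirit of the transversality arguments of Solomyak (1995) and Tsujii (2001). Related absolute continuity results are given by Peres, Simon and Solomyak (2006), who perturb the maps afresh at every step, and by Kittle and Kogler (2024), who treat similarities. The negative result is an application of the known fact that actions of amenable groups have almost invariant sets (Schmidt (1981), Connes, Feldman and Weiss (1981)).

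Section 2 describes the models and Section 3 states the results. Section 4 proves a mixing theorem for ARCH recursions whose stationary law is sufficiently regular. Section 5 verifies this regularity for the bootstrap and contains the remaining proofs.

## 2. Assumptions and bootstrap processes

We observe $X_{1-p},\dots,X_n$. Stationary solutions are always the causal ones. The symbols $P^*$ and $\mathrm E^*$ refer to resampling. The letters $c$ and $C$ denote positive constants which may change from line to line and never depend on $n$.

### 2.1. AR($p$) processes

Here the bootstrap process is the stationary solution of

$$X_t^*=\vartheta_1X_{t-1}^*+\dots+\vartheta_pX_{t-p}^*+\varepsilon_t^*,\tag{2.1}$$

where $\vartheta$ is the estimated parameter and the $\varepsilon_t^*$ are drawn independently from the centred residuals. We suppose that $1-\sum_i\vartheta_iz^i\ne0$ for $|z|\le1$. No assumption on the data is needed in this case.

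### 2.2. ARCH processes

Let $S\subseteq\{1,\dots,p\}$ be a given set of lags with $p\in S$, and put $\sigma_t^2(\vartheta)=\vartheta_0+\sum_{i\in S}\vartheta_iX_{t-i}^2$. The usual ARCH($p$) model has $S=\{1,\dots,p\}$.

**(A1)** $(X_t)$ is the stationary solution of $X_t=\sigma_t(\theta)\varepsilon_t$, where $\theta_i>0$ for $i\in\{0\}\cup S$ and $\sum_{i\in S}\theta_i<1$. The $\varepsilon_t$ are i.i.d. with mean 0, variance 1 and a continuous, everywhere positive density $f$.

**(A2)** The estimator $\widehat\theta=(\widehat\theta_i)_{i\in\{0\}\cup S}$ is a function of $X_{1-p}^2,\dots,X_n^2$, and $\widehat\theta-\theta=O_P(n^{-1/2})$.

The Gaussian quasi-maximum likelihood estimator and the least-squares estimator satisfy (A2) under their usual moment conditions, $\mathrm E\varepsilon_0^4<\infty$ and $\mathrm EX_0^8<\infty$, respectively.

Let $\widetilde\varepsilon_j=X_j/\sigma_j(\widehat\theta)$, $j=1,\dots,n$, with empirical mean $\widehat m$ and empirical variance $\widehat s^{\,2}$. Put $\widehat\varepsilon_j=(\widetilde\varepsilon_j-\widehat m)/\widehat s$. With $(I_t)_{t\in\mathbb Z}$ i.i.d. uniform on $\{1,\dots,n\}$, the bootstrap process is the stationary solution of

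$$X_t^*=\Big(\widehat\theta_0+\sum_{i\in S}\widehat\theta_iX_{t-i}^{*2}\Big)^{1/2}\,\widehat\varepsilon_{I_t}.\tag{2.2}$$

It exists with probability tending to one. This is the scheme of Neumann and Paparoditis (2008), Section 4.

## 3. Mixing properties of the bootstrap processes

The negative result holds for each fixed innovation law.

**Theorem 3.1.** *Let $(\varepsilon_t^*)$ be i.i.d. with finite support. Then $\alpha^*(k)=1/4$ for all $k\ge1$ in each of the following cases.*

(i) *$(X_t^*)$ is the causal solution of (2.1), $\vartheta\ne0$, and $\varepsilon_0^*$ is not constant.*

(ii) *$(X_t^*)$ is the stationary solution of $X_t^*=(\vartheta_0+\vartheta_pX_{t-p}^{*2})^{1/2}\varepsilon_t^*$, where $\vartheta_0,\vartheta_p>0$, $\vartheta_p\mathrm E^*\varepsilon_0^{*2}<1$, and $|\varepsilon_0^*|$ is positive and not constant.*

*Under (A1) and (A2) with $|S|=1$, the process (2.2) falls under (ii) with probability tending to one.*

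The next theorem is our main result.

**Theorem 3.2.** *Suppose that (A1) and (A2) hold and that $|S|\ge2$. There are constants $c,\rho\in(0,1)$ and $C<\infty$ such that the process (2.2) satisfies*

$$P\big(c^k\le\alpha^*(k)\le C\rho^k\ \text{ for all }k\ge1\big)\longrightarrow1.$$

The two cases do not differ in the smoothness of the stationary law. The following result holds for any number of lags.

**Theorem 3.3.** *Suppose that (A1) and (A2) hold. Let $d_l$ be the total variation distance between the laws of $(X_1^{*2},\dots,X_l^{*2})$ and $(X_1^2,\dots,X_l^2)$. Then $d_p\to0$ in probability. With probability tending to one, $d_{p+1}=1$ and $\beta^*(k)=1$ for all $k\ge1$.*

The number of lags already matters for the simplest bootstrap averages.

**Corollary 3.1.** *Suppose that (A1) and (A2) hold, and let*

$$v_m^*=\sup_{B\ \mathrm{Borel}}\operatorname{var}^*\Big(\frac1m\sum_{t=1}^m1_B(X_t^*)\Big).$$

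*With probability tending to one, the following holds for all $m\ge1$: $v_m^*=1/4$ if $S=\{1\}$, whereas $v_m^*\le C/m$ if $|S|\ge2$.*

The constant $\rho$ comes from a compactness argument and is not explicit. We do not treat fitted lags whose true coefficient is zero.

## 4. A mixing theorem for ARCH recursions

A *system* is a pair $(\vartheta,\mu)$, where $\vartheta$ has positive entries, $\sum_{i\in S}\vartheta_i<1$, and $\mu$ is a law on $(0,\infty)$ with mean one. For $(a_t)$ i.i.d. with law $\mu$, consider the stationary solution of

$$Y_t=a_t\Big(\vartheta_0+\sum_{i\in S}\vartheta_iY_{t-i}\Big),\qquad Z_t=(Y_t,\dots,Y_{t-p+1}).\tag{4.1}$$

Then $(Z_t)$ is a Markov chain on $\Omega=(0,\infty)^p$. We denote its transition operator by $\mathsf P$ and its stationary law by $\pi$. The squares of (2.2) correspond to the system $(\widehat\theta,\widehat\mu)$, where $\widehat\mu$ is the empirical law of the $\widehat\varepsilon_j^{\,2}$.

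We call a system *$C_0$-regular* if, for every $H\in\{2,4,8,\dots\}$, there is a measure $\pi_H\le\pi$ with

$$\pi_H(\Omega)\ge1-C_0/H,\qquad\Big|\int \mathrm e^{\mathrm i\xi\cdot z}\,\pi_H(\mathrm dz)\Big|\le H^{C_0}(1+|\xi|)^{-p-2}\quad(\xi\in\mathbb R^p).\tag{4.2}$$

By Fourier inversion, $\pi_H$ then has a density $q_H$ whose supremum and Lipschitz constant are at most $CH^{C_0}$. Consequently, $\pi$ has a density $q$.

Let $\theta$ be as in (A1) and let $\mu_0$ be the law of $\varepsilon_0^2$. Fix $C_0$. Let $\mathcal C(\tau)$ be the class of $C_0$-regular systems with $|\vartheta-\theta|\le\tau$ and with $\mu$ within Prokhorov distance $\tau$ of $\mu_0$.

Let $Z_t^{(m)}$ be obtained by running (4.1) from the state $0$ at time $t-m$. Taking expectations in the recursion gives, uniformly for $\vartheta$ near $\theta$,

$$\mathrm E|Z_t|\le C,\qquad\mathrm E|Z_t-Z_t^{(m)}|\le C\mathrm e^{-cm}.\tag{4.3}$$

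**Theorem 4.1.** *Suppose that $|S|\ge2$ and $\gcd S=1$. There are $\tau>0$, $\rho<1$ and $C$ such that, for every system in $\mathcal C(\tau)$ and every Borel function with $|\varphi|\le1$,*

$$\|\mathsf P^j\varphi-\pi(\varphi)\|_{L^1(\pi)}\le C\rho^j\qquad(j\ge0).$$

The second lag enters only through the next lemma. It is a local spectral gap inequality of the type studied by Boutonnet, Ioana and Salehi Golsefidy (2017).

**Lemma 4.1.** *Suppose that $|S|\ge2$ and $\gcd S=1$. There is an integer $k$ with the following property. For every compact box $K\subset\Omega$ with nonempty interior, there are $\tau,c>0$ such that, for all systems in $\mathcal C(\tau)$ and all bounded Borel $\varphi$,*

$$\mathrm E|\varphi(Z_k)-\mathsf P^k\varphi(Z_0)|^2\ge c\,\inf_b\int_K|\varphi(z)-b|^2\,\mathrm dz.\tag{4.4}$$

We use the existence theorem for H-measures (Tartar (1990), Gérard (1991)). Let $\mathbb P$ be the space of lines $[\xi]$ in $\mathbb R^p$, and let $\mathcal F$ be the unitary Fourier transform. Suppose that $O\subseteq\mathbb R^p$ is open and $\varphi_n\to0$ weakly in $L^2_{\rm loc}(O)$. Then there is a nonnegative Radon measure $\nu$ on $O\times\mathbb P$ such that, along a subsequence,

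$$\int|\mathcal F(\chi\varphi_n)(\xi)|^2\psi([\xi])\,\mathrm d\xi\longrightarrow\int\chi(z)^2\psi([\xi])\,\mathrm d\nu\tag{4.5}$$

for all real $\chi\in C_c(O)$ and $\psi\in C(\mathbb P)$.

**Proof of Lemma 4.1.** Let $s=1+\min S$. Let $\Sigma$ consist of $s$ and all numbers obtained from $s$ by repeatedly adding elements of $S$. Since $\gcd S=1$, we can choose $m$ such that $\Sigma$ contains every integer greater than $m-p$. Put $k=m+2p$.

For $\omega=(a_1,\dots,a_k)\in(0,\infty)^k$, let $g_\omega$ be the map $Z_0\mapsto Z_k$ with parameter $\theta$. It is affine, and its linear part $A_\omega$ is invertible. For fixed $Z_0=x\in\Omega$, the map $\omega\mapsto(Y_1,\dots,Y_k)$ is a diffeomorphism of $(0,\infty)^k$. In particular, any point of $\Omega$ can be sent to any other by some $g_\omega$.

(i) *Almost invariant functions.* It suffices to consider real $\varphi$. If the lemma fails, there are systems $(\vartheta_n,\mu_n)\in\mathcal C(1/n)$ and functions $\varphi_n$ with $\int_K\varphi_n=0$ and $\int_K\varphi_n^2=1$ for which the left-hand side of (4.4) tends to zero. Put $F_n=\mathsf P_n^k\varphi_n$, and write $g_{n,\omega}$ for the maps with parameter $\vartheta_n$.

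Fix $H\ge2C_0$. The corresponding densities $q_H$ are equi-Lipschitz, have mass at least $1/2$, and are tight by (4.3). Along a subsequence they are therefore bounded away from zero on a fixed open ball $O$ with $\overline O\subset\Omega$. Hence

$$\int\|\varphi_n\circ g_{n,\omega}-F_n\|^2_{L^2(O)}\,\mu_n^{\otimes k}(\mathrm d\omega)\to0.$$

The $\mu_n^{\otimes k}$-measure of every nonempty open subset of $(0,\infty)^k$ has a positive lower limit. Thus, for *every* $\omega$, there are $\omega_n\to\omega$ with

$$\|\varphi_n\circ g_{n,\omega_n}-F_n\|_{L^2(O)}\to0.\tag{4.6}$$

Each point of $\overline O$ is mapped into the interior of $K$ by some $g_\omega$. So (4.6) shows that $(F_n)$ is bounded in $L^2(O)$. The sets $g_\omega(O)$ cover $\Omega$, so $(\varphi_n)$ is bounded in $L^2_{\rm loc}(\Omega)$.

Pass to weak limits $F$ and $\varphi$. For every $\omega$ we have $\varphi\circ g_\omega=F$ a.e. on $O$. By Fubini's theorem, $\varphi(z)=F(x)$ for almost all $(x,z)\in O\times\Omega$. Both limits are therefore the same constant, and this constant is zero because $\int_K\varphi=0$.

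(ii) *Measures on directions.* Let $\nu$ and $\nu'$ be H-measures of $(\varphi_n)$ on $\Omega$ and of $(F_n)$ on $O$, along a common subsequence. Taking $\psi=1$ in (4.5) gives $\nu(K\times\mathbb P)\ge1$. From (4.6) and an affine change of variables in the Fourier transform,

$$\int\chi(x)^2\psi([\xi])\,\mathrm d\nu'=|\det A_\omega|^{-1}\int\chi(g_\omega^{-1}z)^2\,\psi([A_\omega^{\top}\xi])\,\mathrm d\nu\tag{4.7}$$

for every $\omega$. The dependence of the maps on $n$ disappears in the limit because $\chi$ and $\psi$ are uniformly continuous.

Let $B\subset\Omega$ be a Lebesgue null set. For each $x$, we have $g_\omega x\notin B$ for almost all $\omega$. By Fubini's theorem and (4.7), $\nu((B\cap g_\omega O)\times\mathbb P)=0$ for almost all $\omega$. The corresponding open sets $g_\omega O$ still cover $\Omega$, so $\nu(B\times\mathbb P)=0$.

We may thus write $\nu=\kappa_z\,\mathrm dz$ and, by (4.7), $\nu'=\kappa_x'\,\mathrm dx$, with finite measures $\kappa_z,\kappa'_x$ on $\mathbb P$. Equation (4.7) becomes

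$$\kappa'_x=(A_\omega^\top)_*\kappa_{g_\omega x}\qquad\text{for almost all }(x,\omega).$$

Use $x$, $Y_1,\dots,Y_{k-p}$ and $z=Z_k$ as coordinates. We can fix $x$ and $z$ with $\kappa_z\neq0$ such that this identity holds for almost all $Y_1,\dots,Y_{k-p}>0$. By continuity it then holds for all of them.

The matrix $N=\operatorname{diag}(z)^{-1}A_\omega\operatorname{diag}(x)$ maps $(\eta_0,\dots,\eta_{1-p})$ to $(\eta_k,\dots,\eta_{k-p+1})$, where

$$\eta_t=\sum_{i\in S}\frac{\theta_iY_{t-i}}{\sigma_t^2}\,\eta_{t-i},\qquad\sigma_t^2=\theta_0+\sum_{i\in S}\theta_iY_{t-i}.\tag{4.8}$$

Absorbing the two fixed diagonal matrices, we obtain nonzero finite measures $\kappa,\kappa'$ on $\mathbb P$ such that

$$\kappa'=(N^\top)_*\kappa\qquad\text{for all }Y_1,\dots,Y_{m+p}>0.\tag{4.9}$$

(iii) *Limits of rank one.* Fix $Y_1$ and $Y_{m+1},\dots,Y_{m+p}$. For $2\le t\le m$, put $Y_t=y$ if $t\in\Sigma$ and $Y_t=1$ otherwise. Let $y\to\infty$.

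The value $\eta_s$ is a linear form $\ell\cdot(\eta_0,\dots,\eta_{1-p})$, and among the free variables $\ell$ depends only on $Y_1$. Every $t\in\Sigma$ with $s<t\le m+p$ has a predecessor $t-i\in\Sigma\cap[s,m]$ with $i\in S$. The total weight of these predecessors in (4.8) tends to one. By induction, $\eta_t\to\eta_s$ for all such $t$.

For $m<t\le k$ we therefore have $\eta_t\to(1-\zeta_t)\eta_s$, where

$$\zeta_t=0\quad(m<t\le m+p),\qquad\zeta_t=\sigma_t^{-2}\Big(\theta_0+\sum_{i\in S}\theta_iY_{t-i}\zeta_{t-i}\Big)\quad(m+p<t\le k).$$

In other words, $N\to r\ell^\top$ with $r=(1-\zeta_k,\dots,1-\zeta_{k-p+1})$. Among the free variables, $r$ depends only on $Y_{m+1},\dots,Y_{m+p}$.

This dependence is injective. Indeed, $r$ and the fixed vector $z$ determine $\sigma^2_{m+p+1},\dots,\sigma_k^2$. Since $\theta_p>0$, these in turn determine $Y_{m+p},\dots,Y_{m+1}$ successively. By invariance of domain, $r$ ranges over an open subset of $\mathbb R^p$. Such a set contains a basis, so we can fix $r$ with

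$$\kappa\{[\xi]:r\cdot\xi\ne0\}=:c>0.$$

If $r\cdot\xi\ne0$, then $[N^\top\xi]\to[\ell]$. Hence (4.9) gives $\kappa'\{[\ell]\}\ge c$ for every $Y_1>0$.

Finally,

$$\sigma_s^2\eta_s=\theta_{s-1}Y_1\eta_1+\sum_{i\in S,\ i\ge s}\theta_iY_{s-i}\eta_{s-i}.$$

The form $\eta_1$ involves $\eta_{1-p}$. The last sum does not involve $\eta_{1-p}$, and it is a nonzero form because $|S|\ge2$. Neither form depends on $Y_1$. Distinct values of $Y_1$ therefore give distinct lines $[\ell]$. The finite measure $\kappa'$ would have infinitely many atoms of mass at least $c$, which is impossible. □

We also need an elementary bound for events with an exponentially decaying range of dependence.

**Lemma 4.2.** *For $t\in\mathbb Z$ and $m\ge1$, let $E_{t,m}$ be an event determined by the terms with indices $t-m+1,\dots,t$ of an i.i.d. sequence. If $\sum_m\mathrm e^{cm}P(E_{t,m})\le1$ for all $t$, then, for every finite $T\subset\mathbb Z$,*

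$$P\Big(\bigcap_{t\in T}\bigcup_{m\ge1}E_{t,m}\Big)\le\mathrm e^{-c|T|}.$$

**Proof.** Use induction on $|T|$, and let $t=\max T$. The event $E_{t,m}$ is independent of the events attached to $T\cap(-\infty,t-m]$. This set has at least $|T|-m$ elements. The probability is thus at most $\sum_mP(E_{t,m})\mathrm e^{-c(|T|-m)}$. □

**Proof of Theorem 4.1.** The density $q$ need not be locally bounded. We first construct a frequently visited set on which it is bounded. All constants are uniform over the class.

(i) *Choice of a set $A$.* By (4.2), $\pi(B)\le C_0/H+CH^{C_0}\mathrm{Leb}(B)$ for every Borel set $B$. Optimizing over $H$ gives

$$\pi(B)\le C\,\mathrm{Leb}(B)^c.\tag{4.10}$$

Together with (4.3), this provides a compact box $K_0\subset\Omega$ and a constant $M$ with $\pi(K_0\cap\{q\le M\})\ge3/4$. Let $K\subset\Omega$ be a compact box containing $K_0$ in its interior. Put

$$W(z)=\frac{q(z)}M+\frac{4\operatorname{dist}(z,K_0)}{\operatorname{dist}(K^c,K_0)}.$$

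Then $\pi(W\le1)\ge3/4$ and $\{W\le3\}\subseteq K\cap\{q\le3M\}$.

Define $W_{t,m}$ by replacing $q$ with $q_H$ and evaluating at $Z_t^{(m)}$. Here $H$ is of order $\mathrm e^{c'm}$, with $c'$ small. The set $\{q-q_H>H^{-1/2}\}$ has Lebesgue measure at most $C_0H^{-1/2}$. Therefore (4.3), (4.10) and the Lipschitz bound for $q_H$ give

$$\mathrm E\min\{1,|W(Z_t)-W_{t,m}|\}\le C\mathrm e^{-2cm}.$$

The left-hand side bounds $\int_2^3P(1_{\{W(Z_t)\le x\}}\ne1_{\{W_{t,m}\le x\}})\,\mathrm dx$. Multiply by $\mathrm e^{cm}$ and sum over $m$. We find an $x\in[2,3]$ such that $A=\{W\le x\}$ and $A_{t,m}=\{W_{t,m}\le x\}$ satisfy

$$P(\{Z_t\in A\}\,\triangle\,A_{t,m})\le C\mathrm e^{-cm}\qquad(m\ge1).$$

Since $A_{m,m}$ is independent of $Z_0$, it follows that

$$|\operatorname{cov}(\chi(Z_0),1_A(Z_m))|\le C\mathrm e^{-cm}\qquad\text{whenever }|\chi|\le1.\tag{4.11}$$

Up to a null set, $\{Z_t\notin A\}$ is covered by $A_{t,m_0}^c$ and the events $A_{t,m-1}\setminus A_{t,m}$, $m>m_0$. For large $m_0$, their probabilities sum to at most $1/2$ and decay exponentially. Lemma 4.2, with a small constant, yields

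$$P(Z_t\notin A\text{ for all }t\in T)\le\mathrm e^{-c|T|}.\tag{4.12}$$

(ii) *A family of contractions.* Norms and inner products are now those of $L^2(\pi)$. Take $k$ and $\tau$ from Lemma 4.1, and put

$$Q=\mathsf P^k,\qquad R\varphi=1_A\,\pi(1_A\varphi)/\pi(A),\qquad\Pi\varphi=1_A\varphi-R\varphi.$$

The operators $1_{A^c}$, $R$ and $\Pi$ are mutually orthogonal projections which sum to the identity. The left-hand side of (4.4) equals $\|\varphi\|^2-\|Q\varphi\|^2$. Since $A\subseteq K$ and $q\le3M$ on $A$, there is $\gamma\in(0,1)$ with

$$\|Q\varphi\|^2\le\|\varphi\|^2-\gamma\|\Pi\varphi\|^2.$$

Consequently, $T_w=Q(1_{A^c}+w\Pi)$ is a contraction for all complex $w$ with $|w|\le(1-\gamma)^{-1/2}$.

For real $\chi,\varphi$ bounded by one, write $\pi(\chi\,T_w^m\varphi)=\sum_{j=0}^mb_jw^j$. Cauchy's estimate gives $|b_j|\le(1-\gamma)^{j/2}$.

For a second bound, note that $b_j$ is a sum of $\binom mj$ terms. Each contains $j$ factors $\Pi$ and $m-j$ factors $1_{A^c}$. At every factor $\Pi$, use $|\Pi\varphi|\le|\varphi|+2\pi(|\varphi|)$ and expand. Each occurrence of $\pi(\cdot)$ cuts the term into a product of stationary probabilities, and (4.12) applies to each of them. Hence

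$$|b_j|\le\binom mj3^j\mathrm e^{-c(m-j)}.$$

Use this bound for $j\le\delta m$, with $\delta$ small, and Cauchy's estimate for $j>\delta m$. We obtain

$$|\langle\chi,T_1^m\varphi\rangle|\le C\mathrm e^{-cm}.\tag{4.13}$$

(iii) *Conclusion.* Since $Q-T_1=QR$,

$$\langle\chi,Q^m\varphi\rangle=\langle\chi,T_1^m\varphi\rangle+\frac1{\pi(A)}\sum_{j=0}^{m-1}\langle\chi,Q^{j+1}1_A\rangle\,\langle1_A,T_1^{m-1-j}\varphi\rangle.$$

If $\pi(\chi)=0$, then (4.11) and (4.13) bound this by $C(m+1)\mathrm e^{-cm}$. By duality, the theorem holds for multiples of $k$. The general case follows because $\mathsf P$ is a contraction of $L^1(\pi)$. □

## 5. Proofs of auxiliary lemmas and main results

A very small residual makes the corresponding affine map nearly singular. The first lemma controls such residuals.

**Lemma 5.1.** *Under (A1) and (A2), $(\widehat m,\widehat s)\to(0,1)$ and $\widehat\mu\Rightarrow\mu_0$ in probability. Moreover, $n^{-1}\sum_j|\widehat\varepsilon_j|^{-1/5}\le C$ with probability tending to one.*

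**Proof.** As the coefficients are positive, $\max_j|\sigma_j(\theta)/\sigma_j(\widehat\theta)-1|=O_P(n^{-1/2})$. This gives the first assertions and $\widehat m=O_P(n^{-1/2})$.

Let $N_0=\{j:|\varepsilon_j|\le n^{-1/3}\}$. With probability tending to one, $|N_0|\le Cn^{2/3}$ and $|\widehat\varepsilon_j|\ge|\varepsilon_j|/2$ for all $j\notin N_0$. Since $\mathrm E|\varepsilon_0|^{-1/5}<\infty$, only the indices in $N_0$ remain to be treated.

Condition on all $|\varepsilon_t|$. This fixes $\widehat\theta$ and $b_j=|\widetilde\varepsilon_j|$, and $n\widehat m=\sum_j\pm b_j$ with independent signs. For $j\in N_1=\{j:1\le|\varepsilon_j|\le2\}$, both signs have probability at least $c$. The conditional characteristic function of $n\widehat m$ thus has modulus at most $\exp\{-c\sum_{j\in N_1}\sin^2(tb_j)\}$.

With probability tending to one, the sum in the exponent is at least $cn\min(1,t^2)$ for all $|t|\le n^{1/4}$. This is clear for $|t|\le1/2$. For the other values of $t$ we have, uniformly,

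$$\frac1n\sum_{j\in N_1}\sin^2(tb_j)=\mathrm E[\sin^2(t\varepsilon_0);\,1\le|\varepsilon_0|\le2]+O_P(n^{-1/4}),$$

and the expectation is bounded away from zero. To see the error bound, first replace $b_j$ by $|\varepsilon_j|$. Then note that the integrand has variation $O(1+|t|)$ and that the empirical distribution function has uniform error $O_P(n^{-1/2})$.

Esseen's concentration inequality states that $\sup_xP(|V-x|\le h)\le Ch\int_{|t|\le1/h}|\mathrm E\mathrm e^{\mathrm itV}|\,\mathrm dt$. It bounds the conditional probability of $|n\widehat m-x|\le n^{-1/4}$ by $Cn^{-3/4}$. Take a union over $x=\pm nb_j$, $j\in N_0$. With probability tending to one, $|\widetilde\varepsilon_j-\widehat m|\ge n^{-5/4}$ for all $j\in N_0$. These indices then contribute $O(n^{-1+2/3+1/4})=o(1)$ to the average. □

Next we need an integration by parts estimate whose constants do not depend on the dimension. Let $U$ be a compact interval and $\psi$ a smooth density supported in its interior. For a finite set $J$ and a function $\Phi$ on $U^J$, let $\|\Phi\|_N$ be the largest supremum norm of a partial derivative of order at most $N$. We write $|\cdot|$ for the Euclidean norm.

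**Lemma 5.2.** *Let $u=(u_i)_{i\in J}$ be i.i.d. with density $\psi$. Let $\Phi$ be real and smooth with $\sum_i\|\partial_i\Phi\|_N\le M$, where $M\ge1$. Then, for $0<\eta\le1$ and $R\ge1$,*

$$|\mathrm E\,\mathrm e^{\mathrm iR\Phi(u)}|\le P(|\nabla\Phi(u)|\le\eta)+C_N(M/\eta)^{C_N}R^{-N},$$

*where $C_N\ge1$ depends only on $N$ and $\psi$.*

**Proof.** Let $\chi$ be a smooth $[0,1]$-valued function which vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. Put $G=|\nabla\Phi|^2$, so that $\|G\|_N\le2^NM^2$. Define

$$\omega_0=\chi(G/\eta^2)\prod_i\psi(u_i),\qquad b_i=\chi(2G/\eta^2)\frac{\partial_i\Phi}G,\qquad\omega_{l+1}=\sum_i\partial_i(b_i\omega_l).$$

The expectation differs from $\int\mathrm e^{\mathrm iR\Phi}\omega_0$ by at most $P(G\le\eta^2)$. On the support of $\omega_0$ we have $\sum_ib_i\partial_i\Phi=1$. Hence $N$ integrations by parts bound the integral by $R^{-N}\int|\omega_N|$.

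Let $[\omega]_l$ be the largest $L^1$ norm of a partial derivative of $\omega$ of order at most $l$. By the chain and product rules, $[\omega_0]_N$ and $\sum_i\|b_i\|_N$ are at most $C(M/\eta)^C$, with $C$ independent of $J$. Moreover,

$$[\omega_{l+1}]_{N-l-1}\le2^N\sum_i\|b_i\|_N\,[\omega_l]_{N-l}.$$

Iteration proves the lemma. □

The following lemma is the main probabilistic step.

**Lemma 5.3.** *Under (A1) and (A2), there is $C_0$ such that $(\widehat\theta,\widehat\mu)$ is a $C_0$-regular system with probability tending to one.*

**Proof.** (i) *Separating some of the observations.* Let $\Lambda$ be the closed ball of small radius $r$ around $(\theta,0,1)$. For $\lambda=(\vartheta,m,s)\in\Lambda$, put

$$\varepsilon_j(\lambda)=(X_j/\sigma_j(\vartheta)-m)/s,\qquad a_j=\varepsilon_j(\lambda)^2.$$

The bootstrap corresponds to $\widehat\lambda=(\widehat\theta,\widehat m,\widehat s)$. Our bounds will be uniform in $\lambda$, so the dependence of $\widehat\lambda$ on the data will not matter. Positivity of the coefficients gives

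$$|\varepsilon_j(\lambda)-\varepsilon_j(\lambda')|\le C(1+|\varepsilon_j|)\,|\lambda-\lambda'|.\tag{5.1}$$

Take $U=[\sqrt{\theta_0}/4,\sqrt{\theta_0}/2]$. Consider the multiples $i$ of $p+1$ in $[1,n-p]$. Given all other observations, the corresponding $X_i$ are independent, with densities proportional to $\prod_{t=i}^{i+p}\sigma_t(\theta)^{-1}f(X_t/\sigma_t(\theta))$. Call $i$ eligible if $X_{i\pm1},\dots,X_{i\pm p}\in U$. For eligible $i$, this density is bounded below on $U$ by a positive constant. It therefore dominates $\gamma\psi$ for all small $\gamma>0$.

Split off this component. On an enlarged probability space, we obtain a set $J$ containing each eligible index independently with probability $\gamma$. Given $\mathcal G=\sigma(J,(X_j)_{j\notin J})$, the variables $u=(X_i)_{i\in J}$ are i.i.d. with density $\psi$.

Let $J^+=J+\{0,\dots,p\}$. For $j\notin J^+$, the value $a_j$ does not depend on $u$. For $j\in J^+$, it is a smooth function of $\lambda$ and of at most one coordinate of $u$. If $r$ is small, this function takes values in a fixed interval $[a_-,1]$ with $a_->0$, and its derivatives of each order are bounded. Moreover, $\partial_ia_i\ge c$ for $i\in J$. Define the $\mathcal G$-measurable quantities

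$$\begin{aligned}&\overline a_j=1,&&h_j(\lambda)=a_-^{-1/20}&&(j\in J^+),\\&\overline a_j=\sup_\Lambda a_j,&&h_j(\lambda)=\max\{1,a_j^{-1/20}\}&&(j\notin J^+),\end{aligned}$$

and put $\overline\theta_i=(1+r)(\theta_i+r)$.

By (5.1), $n^{-1}\sum_j\overline a_j\le1+C(r+\gamma)+o_P(1)$. By the ergodic theorem, a positive proportion of the indices is eligible. We can thus fix $r$, $\gamma$ and $\varrho<1$ such that, with probability tending to one,

$$|J|\ge cn,\qquad\max\Big\{1,\frac1n\sum_j\overline a_j\Big\}\sum_{i\in S}\overline\theta_i\le\varrho.\tag{5.2}$$

By Lemma 5.1, there is a constant $\kappa$ such that, with probability tending to one, $\widehat\lambda$ belongs to the $\mathcal G$-measurable set

$$\Lambda'=\Big\{\lambda\in\Lambda:\frac1n\sum_jh_j(\lambda)^2\le\kappa^2/4\Big\}.$$

From now on we condition on $\mathcal G$ and assume (5.2). All constants are uniform in this conditioning. Gradients are taken in $u$, and $\mathrm E_u$ denotes expectation over $u$.

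(ii) *A weight on the resampled indices.* Let $Y_t$ and $Z_t=Z_t(u,\lambda)$ solve (4.1) with parameter $\vartheta$ and multipliers $a_{I_t}$. Let $\overline Y_t$ solve it with $\overline\theta$ and $\overline a_{I_t}$, and put $V_t=\overline Y_t+\dots+\overline Y_{t-p+1}$. By (5.2), these solutions exist and have bounded means. We have

$$Y_t=\vartheta_0\sum_{l\ge0}\ \sum_{i_1,\dots,i_l\in S}a_{I_t}\,\vartheta_{i_1}a_{I_{t-i_1}}\cdots\vartheta_{i_l}a_{I_{t-i_1-\dots-i_l}}.$$

Differentiating a summand $N+1$ times costs a factor of at most $C(N)(l+1)^{N+1}$, even after summation over the first derivative index. This is absorbed by the factor $(1+r)^l$ built into $\overline\theta$. Hence

$$Y_t+\sum_{i\in J}\|\partial_iY_t\|_N\le C(N)\,\overline Y_t.\tag{5.3}$$

Call a time $t$ *good* if $I_t,\dots,I_{t-L+1}\in J$ and $V_{t-L}\le B$. We choose $B$ now; $L\ge p$ will be chosen in (iii), depending on $B$.

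Group the terms of $V_t$ by their earliest time index. This gives $V_t=\sum_{l\ge1}\Delta_{t,l}$, where $\Delta_{t,l}\ge0$ depends on $I_{t-l+1},\dots,I_t$ and has mean at most $C\mathrm e^{-2cl}$. By Markov's inequality, $\{V_t>B\}$ is covered by events of range $l=1,2,\dots$ with probabilities at most $CB^{-1}\mathrm e^{-cl}$. Fix $B$ so that these bounds sum to at most $1/2$.

Put $x=(|J|/n)^L\ge c^L$. The event that $t$ is not good is covered by one event of range $L$ and probability $1-x$, together with events of range $L+l$ and probabilities at most $xCB^{-1}\mathrm e^{-cl}$. The total is at most $1-x/2$, so Lemma 4.2 applies with a small constant.

A union bound over subsets now gives $\delta>0$ with the following property. The probability that fewer than $\delta D$ of the times $0,-L,\dots,-(D-1)L$ are good decays exponentially in $D$. Let $D_0$ be the smallest integer from which on this never happens. Then $\mathrm E^*\mathrm e^{c_0D_0}\le C$ for some $c_0>0$.

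For $\lambda\in\Lambda'$, set

$$\Gamma_\lambda=V_0+\mathrm e^{c_0D_0}+\sum_{d\ge1}\kappa^{-d}\prod_{t=1-d}^0h_{I_t}(\lambda),$$

$$\Psi_H(\xi,\lambda,u)=\mathrm E^*\big[(1-\Gamma_\lambda/H)_+\,\mathrm e^{\mathrm i\xi\cdot Z_0(u,\lambda)}\big].$$

The variable $\Gamma_\lambda$ does not depend on $u$, and $\mathrm E^*\Gamma_\lambda\le C$. Thus $\Psi_H$ is the Fourier transform of a measure which is dominated by the law of $Z_0$ and has mass at least $1-C/H$. It remains to prove the decay required in (4.2).

We record two continuity bounds. By (5.1), $\min\{1,|\varepsilon_j(\lambda)|\}$ is Lipschitz in $\lambda$, uniformly in $j$. Hence

$$|h_j(\lambda)-h_j(\lambda')|\le Ch_j(\lambda)h_j(\lambda')|\lambda-\lambda'|^{1/10}.$$

The Cauchy–Schwarz inequality and telescoping of the products give $\mathrm E^*|\Gamma_\lambda-\Gamma_{\lambda'}|\le C|\lambda-\lambda'|^{1/10}$ on $\Lambda'$. Also, by (4.1) and (5.2), a change of $(u,\lambda)$ changes $Z_0$ in $L^1(P^*)$ by at most $C(|\vartheta-\vartheta'|+n^{-1}\sum_j|a_j-a_j'|)$. It follows that

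$$|\Psi_H(\xi,\lambda,u)-\Psi_H(\xi',\lambda',u)|\le C|\xi-\xi'|+C(1+|\xi|)|\lambda-\lambda'|^{1/10}.\tag{5.4}$$

Changing one coordinate of $u$ changes $\Psi_H$ by at most $C|\xi|/n$. The Efron–Stein inequality therefore gives

$$\mathrm E_u|\Psi_H-\mathrm E_u\Psi_H|^2\le C|\xi|^2/n.\tag{5.5}$$

(iii) *Nonconcentration of the gradient.* We claim that there is $C_1$ such that, for every $K$ and all $n\ge n(K)$,

$$P^*\big(\Gamma_\lambda\le H,\ |\nabla(v\cdot Z_0)-y^0|\le\eta\big)\le\eta^K\qquad\text{if }0<\eta\le H^{-C_1}.\tag{5.6}$$

This is to hold for all $H\ge2$, $u\in U^J$, $\lambda\in\Lambda'$, unit vectors $v\in\mathbb R^p$ and $y^0\in\mathbb R^J$.

For $t\le0$, write $Z_0=G_t(Z_t)$. The affine map $G_t$, with linear part $A_t$, is determined by $I_{t+1},\dots,I_0$. Put $v_t=A_t^\top v$. Treating $v_t$ as constant in the differentiation, the chain rule gives

$$\nabla(v\cdot Z_0)-y^0\in\mathcal H_t+\nabla(v_t\cdot Z_t).\tag{5.7}$$

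Here $\mathcal H_t$ is the linear span of the vectors $\nabla(v\cdot G_t(z))-y^0$, $z\in\mathbb R^p$. It has dimension at most $p+1$ and is determined by $I_{t+1},\dots,I_0$.

Let $t$ be good. Write $Z_t=F(Z_{t-L})$, and let $y$ be $|v_t|^{-1}\nabla(v_t\cdot F(z))$ evaluated at $z=Z_{t-L}$. The multipliers in this block are at most one, so $|v_{t-L}|\le C\varrho^{\lfloor L/p\rfloor}|v_t|$. By (5.3),

$$\big||v_t|^{-1}\nabla(v_t\cdot Z_t)-y\big|\le CB\varrho^{\lfloor L/p\rfloor},\qquad|y|\le C(B,L).\tag{5.8}$$

Suppose that the $L$ indices in the block are distinct. The Jacobian of $F(z)$ with respect to $u_{I_t},\dots,u_{I_{t-p+1}}$ is then triangular, with diagonal entries at least $c$. Its entries are bounded independently of $L$, because all values of $Y$ in the block are at most $\max\{B,\vartheta_0/(1-\varrho)\}$. Its inverse is thus bounded, and

$$\max_{t-p<t'\le t}|y_{I_{t'}}|\ge c_1,$$

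with $c_1>0$ independent of $L$. Fix $L$ so that the first bound in (5.8) is at most $c_1/4$.

Suppose in addition that the event in (5.6) occurs and that $\eta\le c_1|v_t|/4$. By (5.7) and (5.8), $y$ lies within distance $c_1/2$ of $\mathcal H_t$. Hence $\mathcal H_t$ contains a vector of bounded length with a coordinate of modulus at least $c_1/2$ at one of $I_t,\dots,I_{t-p+1}$. That index belongs to

$$J_t=\{i\in J:\text{the projection of the $i$th unit vector onto }\mathcal H_t\text{ has length}\ge c_2\},$$

for a suitable constant $c_2>0$. The squared lengths of these projections sum to $\dim\mathcal H_t$. Therefore $|J_t|\le(p+1)/c_2^2$.

We have shown that, at every good $t$ with $\eta\le c_1|v_t|/4$, the event in (5.6) forces

$$E_t=\{\text{two of }I_t,\dots,I_{t-L+1}\text{ coincide, or one of them lies in }J_t\}.$$

Let the $\sigma$-field $\mathcal E$ record which $I_t$ lie in $J$, together with the values of all the others. It determines the good times and $\Gamma_\lambda$. Given $\mathcal E$, the unrecorded indices are i.i.d. uniform on $J$. Thus, for good $t$,

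$$P^*(E_t\mid\mathcal E,I_{t+1},\dots,I_0)\le C/n.$$

The inverse of the linear part of one step with multiplier $a$ has norm at most $C/\min(1,a)$. On $\{\Gamma_\lambda\le H\}$, we therefore have

$$|v_{-d}|\ge c^d(H\kappa^d)^{-20}\quad(d\ge0),\qquad D_0\le C\log H.$$

Take $D=\lfloor c_3\log(1/\eta)\rfloor$, with $c_3$ small, and then take $C_1$ large. This ensures that $D\ge D_0$ and that $\eta\le c_1|v_t|/4$ for $-DL\le t\le0$. At least $\delta D$ events $E_t$, belonging to disjoint blocks, must then occur. Successive conditioning bounds the probability in (5.6) by $(C/n)^{\delta D}$. This is at most $\eta^K$ for $n\ge n(K)$.

(iv) *Decay of the Fourier transform.* Let $\xi=Rv$ with $R\ge1$ and $|v|=1$. Use an independent copy $(I_t')$ of the resampled indices, with corresponding $Z_0'$ and $\Gamma'_\lambda$. Since the weights do not depend on $u$,

$$\mathrm E_u|\Psi_H|^2\le\mathrm E^*\Big[1_{\{\Gamma_\lambda\le H,\ \Gamma'_\lambda\le H\}}\,\big|\mathrm E_u\mathrm e^{\mathrm iR\,v\cdot(Z_0-Z_0')}\big|\Big].$$

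By (5.3), Lemma 5.2 applies with $M=C(N)H$. Choose $\eta=H^{-C_1}R^{-1/C_N}$. For the probability term, use Fubini's theorem and (5.6), with $y^0=\nabla(v\cdot Z_0')$ and $K=NC_N$. For each fixed $N$ and all large $n$, we get

$$\mathrm E_u|\Psi_H(\xi,\lambda,u)|^2\le H^{C_N'}|\xi|^{1-N}\qquad(|\xi|\ge1,\ \lambda\in\Lambda',\ H\ge2).\tag{5.9}$$

Now let $R\in\{1,2,4,\dots\}$. By (5.4), the set $\{R\le|\xi|\le2R\}\times\Lambda'$ contains a net of at most $CR^{C_2}$ points on which $\Psi_H$ is approximated to within $R^{-p-2}$. The exponent $C_2$ depends only on $p$. Fix $N\ge C_2+2p+6$, and put $b_{H,R}=H^{C_N'+1}R^{-p-2}$.

By (5.9), $|\mathrm E_u\Psi_H|\le b_{H,R}$ on the net. By (5.5), (5.9) and Chebyshev's inequality, the probability that $|\Psi_H-\mathrm E_u\Psi_H|>b_{H,R}$ somewhere on the net is at most

$$C\min\{(HR)^{-1},\,R^{C}/n\}.$$

The sum over dyadic $H$ and $R$ tends to zero by dominated convergence. For $|\xi|\le1$, use $|\Psi_H|\le1$. With probability tending to one, (4.2) therefore holds with a fixed $C_0$, simultaneously for all $H$ and all $\lambda\in\Lambda'$. In particular, it holds at $\widehat\lambda$. □

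**Proof of Theorem 3.1.** We first derive the almost invariant sets that we need. Let $\pi$ be a nonatomic law on $\mathbb R$, let $F$ be a finite set of increasing affine bijections, and let $\delta>0$. We claim that there is a Borel set $B$ with

$$\pi(B)=1/2,\qquad\pi\{x:1_B(gx)\ne1_B(x)\text{ for some }g\in F\}<\delta.\tag{5.10}$$

The group generated by $F$ is countable and solvable, hence amenable. Averaging the images of $\pi$ under this group with positive weights gives a quasi-invariant probability which dominates $\pi$. By Connes, Feldman and Weiss (1981), the orbit relation of a nonsingular action of a countable amenable group is, outside an invariant null set, an increasing union of Borel equivalence relations with finite classes.

Choose one of these relations such that $x$ is equivalent to all $gx$, $g\in F$, outside a set of $\pi$-measure less than $\delta$. The minimum of the class of $x$ is a finite-to-one Borel function of $x$, so its law under $\pi$ is nonatomic. The set $B$ on which it is at most its median satisfies (5.10).

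Suppose now that $T$ is determined by $(X_t^*)_{t\le0}$ and has a nonatomic law. Suppose also that a function $T'$ of $X_k^*$ always lies in $\{gT:g\in F\}$. Then (5.10) gives $\operatorname{cov}^*(1_B(T),1_B(T'))\ge1/4-2\delta$, and so $\alpha^*(k)=1/4$.

In case (i), write $X_k^*=\sum_{j\ge0}c_j\varepsilon^*_{k-j}$. Take $T'=X_k^*$ and $T=\sum_{j\ge k}c_j\varepsilon^*_{k-j}$. The difference $T'-T$ takes finitely many values. Infinitely many $c_j$ are nonzero, because the reciprocal of a nonconstant polynomial is not a polynomial. By Lévy's theorem, a convergent sum of independent variables is nonatomic if the product of their largest atoms is zero. Hence $T$ is nonatomic.

In case (ii), passing to the subsequence $(X^*_{pt})$ reduces the assertion to $p=1$. Take $T=X_0^{*2}$ and $T'=X_k^{*2}$. Let $F$ consist of the $k$-fold compositions of the maps $g_a(y)=a(\vartheta_0+\vartheta_1y)$, where $a$ ranges over the values of $\varepsilon_0^{*2}$.

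If $T$ had atoms, stationarity would force every $g_a^{-1}$ to preserve the finite set of atoms of largest mass. Being increasing, it would fix each of them. This is impossible for two different values of $a$.

The last assertion of the theorem follows from Lemma 5.1. □

**Proof of Theorem 3.2.** (i) *Upper bound.* By Lemmas 5.1 and 5.3, for every $\tau>0$ we have $(\widehat\theta,\widehat\mu)\in\mathcal C(\tau)$ with probability tending to one.

Let $B'\in\sigma(X_t^*,t\ge k)$. Its conditional probability given $(I_t)_{t<k}$ is a function $\varphi(Z_{k-1})$ with values in $[0,1]$. Its conditional probability given $(I_t)_{t\le0}$ is thus $\mathsf P^{k-1}\varphi(Z_0)$. If $\gcd S=1$, Theorem 4.1 gives the assertion.

If $\gcd S=d>1$, the bootstrap process interlaces $d$ independent ARCH processes with lag set $S/d$. Their systems are $C_0$-regular, since (4.2) passes to marginals. Strong mixing coefficients are subadditive over independent processes, so the assertion follows from the previous case.

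(ii) *Lower bound.* By monotonicity, it suffices to consider $k=lp$. Use the notation (4.1) for the bootstrap system, and let $\chi(y)=1-\mathrm e^{-y}$. Let $Y_k'$ be obtained from $Y_k$ by replacing $a_0$ with an independent copy $a_0'$. Since $a_0$ is determined by $(X_t^*)_{t\le0}$,

$$\alpha^*(k)\ge\operatorname{cov}^*(\chi(a_0),\chi(Y_k))=\tfrac12\mathrm E^*\big[(\chi(a_0')-\chi(a_0))(\chi(Y_k')-\chi(Y_k))\big].$$

The variable $Y_k$ is affine in $a_0$, with slope at least $\widehat\theta_0\prod_{j=1}^l\widehat\theta_pa_{jp}$. Hence the integrand is nonnegative. The event $\{a_0\le1,\ a_0'\ge2\}$ has probability at least $c$, and on it the integrand is at least

$$c^l\,\mathrm e^{-Y_k'}\prod_{j=1}^la_{jp}.$$

Conditionally on this event, $Y_k'$ has bounded mean. Moreover, $\mathrm E^*\log a_p\ge-C$ by Lemma 5.1. Jensen's inequality gives $\alpha^*(lp)\ge c^l$, with a smaller $c$. □

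**Proof of Theorem 3.3.** Consider $C_0$-regular systems converging to $(\theta,\mu_0)$. By (4.3) and the continuity of $Z_0^{(m)}$ in the parameter and the multipliers, their stationary laws converge weakly to the law of $(X_0^2,\dots,X_{1-p}^2)$.

For fixed $H$, the densities $q_H$ are bounded, equi-Lipschitz and tight, hence relatively compact in $L^1$. Since $\|q-q_H\|_1\le C_0/H$, the densities $q$ are relatively compact as well. The convergence therefore holds in total variation. Lemmas 5.1 and 5.3 now give $d_p\to0$ in probability.

By (4.1), the law of $p+1$ consecutive bootstrap squares is carried by finitely many hyperplanes. The true law has a density, so $d_{p+1}=1$.

Finally, given the past up to time 0, the variable $X_k^{*2}$ takes finitely many values. Its unconditional law is nonatomic by Lemma 5.3. The joint law of the past and $X_k^{*2}$ is thus singular with respect to the product of its marginals, and $\beta^*(k)=1$. □

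**Proof of Corollary 3.1.** For $|S|\ge2$, sum the covariances and use Theorem 3.2. For $S=\{1\}$, apply (5.10) to all compositions of at most $m$ maps $g_a$. With probability at least $1-\delta$, the indicators $1_B(X_t^{*2})$, $0\le t\le m$, all coincide, and each has mean $1/2$. Letting $\delta\to0$ gives $v_m^*=1/4$. □
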